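# A sharp threshold for the number of resolvents in formulas for the exponential of non-normal matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order, how many resolvents are needed to approximate $\exp(A)$ for all dissipative $m\times m$ matrices $A$ with eigenvalues in the half-strip $\operatorname{Re}z<0$, $|\operatorname{Im}z|\le\beta$. No bound on $\|A\|$ is assumed. As $\beta+m\to\infty$, the answer is $(\beta+m\log 2)/\pi$. With a fixed fraction fewer resolvents, no rational function is asymptotically better than the zero function in the worst case. With a fixed fraction more, the midpoint rule on a suitably parametrized parabola has an exponentially small error in exact arithmetic. We derive this from a formula for the threshold of a general eigenvalue region dilated by $m$, which covers every convex region contained in a sector. We also show that, on the same class, the horizontal integrands in the rectangular formula of Suzuki and Tanaka can be exponentially large in $m$ when the rays are at height $\beta+\kappa m$ with $0<\kappa<1$, and cannot be when $\kappa\ge1$.

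## 1 Introduction

We study approximations of the exponential of a matrix $A\in\mathbb C^{m\times m}$ of the form

$$
\exp(A)\approx\sum_{k=1}^N w_k(\zeta_kI-A)^{-1}. \tag{1.1}
$$

They arise when a quadrature rule is applied to the Bromwich integral [16, 19, 20]. The $N$ resolvents can be computed in parallel, and their number measures the cost.

Suzuki and Tanaka [14] obtain such a formula from a rectangular contour. Suppose that the eigenvalues of $A$ lie in

$$
S_\beta:=\{z\in\mathbb C\mid \operatorname{Re}z<0,\ |\operatorname{Im}z|\le\beta\}.
$$

For $\alpha>\beta$, their contour consists of the segment $[-\mathrm i\alpha,\mathrm i\alpha]$ and the rays $-x\pm\mathrm i\alpha$, $x\ge0$. Their analysis assumes only the location of the eigenvalues, and their parameters are chosen from this location alone. In return, the constants in their error bounds contain $(m-1)$-th powers of expressions involving $\|A\|$. Their test matrices are normal, so the experiments do not show whether this dependence on $m$ is real. This suggests a question: *if we know only a region containing the eigenvalues and a bound on $\exp(tA)$, what does the dimension cost?*

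For normal matrices it costs nothing, because the problem is scalar. The scalar rates on the half-line and on sectors are due to Gonchar and Rakhmanov [8]; see Xue and Zhang [21] for recent refinements. For an imaginary interval, see Jawecki and Singh [9].

For non-normal matrices, the standard approach is to approximate $\mathrm e^z$ on the numerical range [3, 17]. It gives no uniform answer to our question. Indeed, for $p>0$, the matrix $-p\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ has a negative eigenvalue and generates a contraction semigroup, and its numerical range is the disc $|z+p|\le p$. These discs cover the left half-plane, where no rational function approximates $\mathrm e^z$ with error less than $1$. Convergence results for general bounded semigroups [5, 7] involve powers of $A$ applied to the initial vector. Sharp resolvent bounds in terms of the eigenvalues and the dimension are known [4, 11, 15], and we use a version of them. To our knowledge, the resulting approximation problem has not been solved before.

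We call $A$ *dissipative* if $\|\exp(tA)\|_2\le1$ for all $t\ge0$. Let $\mathbb H$ be the open left half-plane. For $S\subset\mathbb H$, let $\mathcal A_m(S)$ be the set of dissipative $m\times m$ matrices with all eigenvalues in $S$. We define

$$
E_{N,m}(S):=\inf_r\ \sup_{A\in\mathcal A_m(S)}\|\exp(A)-r(A)\|_2, \tag{1.2}
$$

where $r$ ranges over the rational functions with no pole in $S$ whose numerator and denominator have degree at most $N$. This includes all formulas (1.1). The choice $r=0$ shows that $E_{N,m}(S)\le1$.

In this paper, we show that, as $\beta+m\to\infty$, the error $E_{N,m}(S_\beta)$ drops from $1-o(1)$ to an exponentially small value when $N$ passes through $(1+o(1))N_*$, where

$$
N_*=N_*(m,\beta):=\frac{\beta+m\log2}{\pi}. \tag{1.3}
$$

In particular, a real spectrum requires about $0.2206\,m$ resolvents in the worst case, whereas in the normal case the number depends only on the tolerance.

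Section 2 gives the resolvent bound and applies it to the rectangular contour. Section 3 presents a quadrature formula and a matching lower bound for general regions. Section 4 treats the half-strip uniformly in $m$ and $\beta$, and Section 5 contains examples. The proofs are collected in Section 6, and Section 7 concludes.

## 2 Resolvent bound and height of the rectangular contour

### 2.1 Resolvent bound

Let $\|\cdot\|$ be any norm on matrices, and put $M(A):=\sup_{t\ge0}\|\exp(tA)\|$. The following lemma is a half-plane version of the Blaschke-product bounds in [4, 11, 15]. We prove it in Appendix A for completeness.

**Lemma 2.1.** Let $A$ have order at most $m$ and eigenvalues in $S\subset\mathbb H$. For $\zeta\notin\overline S$, put

$$
\rho(\zeta):=\max\left\{1,\ \sup_{\lambda\in S}\left|\frac{\zeta+\bar\lambda}{\zeta-\lambda}\right|\right\}.
$$

Then

$$
\|(\zeta I-A)^{-1}\|\le \frac{2m^2M(A)}{\operatorname{dist}(\zeta,S)}\,\rho(\zeta)^{m-1}. \tag{2.1}
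$$

For dissipative $A$ and the $2$-norm, the factor $2m^2M(A)$ can be replaced by $2m$.

To estimate $\rho$, we use the identity

$$
\left|\frac{\zeta+\bar\lambda}{\zeta-\lambda}\right|^2=1-\frac{4\,|\operatorname{Re}\lambda|\operatorname{Re}\zeta}{|\zeta-\lambda|^2}\qquad(\lambda\in\mathbb H). \tag{2.2}
$$

### 2.2 Choice of the height $\alpha$

We measure the integrands on the two rays of the formula in [14] by

$$
\Lambda_{m,\beta}(\alpha):=\sup_{A\in\mathcal A_m(S_\beta)}\frac1{2\pi}\sum_\pm\int_0^\infty \mathrm e^{-x}\left\|\big((x\pm\mathrm i\alpha)I+A\big)^{-1}\right\|_2\mathrm dx .
$$

Since $\|\exp(A)\|_2\le1$, a large value means that the formula relies on cancellation. Let $J$ be the nilpotent Jordan block of order $m$, and define

$$
X_m:=-(I+J)(I-J)^{-1}=-(I+2J+2J^2+\cdots+2J^{m-1}). \tag{2.3}
$$

Its only eigenvalue is $-1$. It is dissipative because $X_m+X_m^*$ is $-2$ times the all-ones matrix. We prove the next theorem in Section 6.1.

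**Theorem 2.2.** Let $m\ge2$, $\beta\ge0$, and $a:=\alpha-\beta$.

(i) If $a\ge m$, then $\Lambda_{m,\beta}(\alpha)\le \dfrac{2m}{\pi(a-m+1)}$.

(ii) If $1\le a\le m$, then

$$
\frac{\mathrm e^{\Psi}}{210\,m^2}\le\Lambda_{m,\beta}(\alpha)\le2m^2\mathrm e^{\Psi},\qquad \Psi:=m\operatorname{arcosh}\frac ma-\sqrt{m^2-a^2}.
$$

The lower bound is already achieved by the matrix $A=\mathrm i\beta I+mX_m$.

For $a=\kappa m$ with $0<\kappa<1$, the exponent $\Psi$ is a positive multiple of $m$. Thus the critical height is $\beta+m$.

## 3 Approximation formula for a general eigenvalue region

### 3.1 Density of the nodes

We fix a non-empty set $\Sigma\subset\mathbb H$ and consider matrices with eigenvalues in $m\Sigma$. Write $s_+:=\max\{s,0\}$ and $s_-:=\max\{-s,0\}$. We define

$$
\tau(\zeta):=\sup_{\lambda\in\Sigma}\frac{2|\operatorname{Re}\lambda|}{|\zeta-\lambda|^2},\qquad
\sigma(y):=\min\{1,(\tau(\mathrm iy)-1)_+\}, \tag{3.1}
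$$

and

$$
\nu(\Sigma):=\frac1{2\pi}\int_{-\infty}^\infty\sigma(y)\,\mathrm dy=\frac1{2\pi}\int_1^2\big|\{y\mid\tau(\mathrm iy)>s\}\big|\,\mathrm ds. \tag{3.2}
$$

Let $Z:=\{y\in\mathbb R\mid \mathrm iy\in\overline\Sigma\}$. We call $\Sigma$ *admissible* if it has the following two properties.

- **(A1)** There is $K\ge1$ such that $|\operatorname{Im}\lambda|\le K(1+|\operatorname{Re}\lambda|)$ for all $\lambda\in\Sigma$.
- **(A2)** $\tau(\mathrm iy)\ge2$ for almost every $y\in Z$.

Condition (A2) holds if $Z$ has measure zero. It also holds if $\Sigma$ is convex. In that case $Z$ is an interval, and for $y$ in its interior we have $-p+\mathrm iy\in\Sigma$ for all small $p>0$, so that $\tau(\mathrm iy)=\infty$.

We put $\tau_*(y):=\infty$ for $y\in Z$ and $\tau_*(y):=\tau(\mathrm iy)$ otherwise, and we put $\sigma_*:=\min\{1,(\tau_*-1)_+\}$. Under (A2), $\sigma_*=\sigma$ almost everywhere.

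**Remark 3.1.** The following heuristic explains (3.1); it is not used in the proofs. A solution of $x'=Ax$ can carry the frequency $my$ until about time $\tau(\mathrm iy)$. (A related phenomenon underlies the Bernstein inequality for exponential sums in [2].) An equispaced rule with spacing $2\pi/T$ adds to $\exp(A)$ aliased terms at the times $1\pm T,1\pm2T,\dots$. Moving the contour to the right damps the later terms, and the earlier ones are absent if $T>1$. Moving it to the left damps the earlier terms, and the later ones are negligible if $1+T>\tau$. At each frequency we can take the cheaper side.

### 3.2 Midpoint formula

Let $\delta>0$, and let $R>0$ be large. We choose real polynomials $T$ and $g$ with the following properties on $[-R,R]$.

- **(P1)** $T>\sigma_*$, and $U:=\int_{-R}^RT(y)\,\mathrm dy\le2\pi(\nu(\Sigma)+\delta)$.
- **(P2)** $g(y)<0$ if $T(y)\le1$ or $y=\pm R$, and $g(y)>0$ if $T(y)\le\tau_*(y)-1$.

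Let $u\mapsto y(u)$, $u\in[0,U]$, be the inverse function of $y\mapsto\int_{-R}^yT$. For $\eta>0$, we define the path

$$
\psi(u):=\mathrm iy(u)+\eta\,g(y(u)).
$$

With $N:=\lceil mU/(2\pi)\rceil$, $h:=U/N$, and $u_k:=(k-\tfrac12)h$, the midpoint rule gives

$$
r_m(A):=\frac{mh}{2\pi\mathrm i}\sum_{k=1}^N\psi'(u_k)\,\mathrm e^{m\psi(u_k)}\big(m\psi(u_k)I-A\big)^{-1}. \tag{3.3}
$$

By (P1), this formula has at most $(\nu(\Sigma)+\delta)m+1$ nodes. We bound its error in Section 6.2 as follows.

**Theorem 3.2.** Let $\Sigma$ be admissible and let $\delta>0$. Then $\nu(\Sigma)<\infty$, and for every sufficiently large $R$ there are polynomials satisfying (P1) and (P2). For any such pair and every sufficiently small $\eta>0$, there are $c,C>0$ with the following property. For every $m\ge1$, no node of (3.3) lies in $m\Sigma$, and

$$
\|\exp(A)-r_m(A)\|\le C\,M(A)\,\mathrm e^{-cm}
$$

holds in every norm, for every matrix $A$ of order at most $m$ with eigenvalues in $m\Sigma$.

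### 3.3 Lower bound

No other contour, choice of weights, or rational function improves the constant $\nu(\Sigma)$. We prove this in Section 6.3.

**Theorem 3.3.** Let $\Sigma\subset\mathbb H$ be non-empty with $\nu(\Sigma)<\infty$, and let $\delta>0$. There is $C>0$ such that

$$
E_{N,m}(m\Sigma)\ge1-\frac C{\sqrt m}\qquad\text{whenever } N\le(\nu(\Sigma)-\delta)m .
$$

If $\Sigma=\{-p\}$, the bound remains true when the supremum in (1.2) is replaced by the value at the single matrix $A=mpX_m$.

Hence, for admissible $\Sigma$, the error $E_{\lfloor\kappa m\rfloor,m}(m\Sigma)$ tends to $1$ if $0\le\kappa<\nu(\Sigma)$, and tends to $0$ exponentially if $\kappa>\nu(\Sigma)$.

## 4 Approximation formula for the half-strip

The half-strip $\Sigma=S_b$ is admissible. We have $\tau(\mathrm iy)=\infty$ for $|y|\le b$ and $\tau(\mathrm iy)=1/(|y|-b)$ for $|y|>b$. Therefore

$$
\nu(S_b)=\frac1{2\pi}\int_1^2\Big(2b+\frac2s\Big)\mathrm ds=\frac{b+\log2}\pi. \tag{4.1}
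$$

If $T>\sigma_*$, then $T(y)\le1$ forces $|y|>b+\frac12$, and $T(y)\le\tau_*(y)-1$ forces $|y|<b+\frac12$. Thus (P2) holds for

$$
g(y)=\big(b+\tfrac12\big)^2-y^2 . \tag{4.2}
$$

With $\beta=bm$, the nodes of (3.3) then lie on a parabola that crosses the imaginary axis at $\pm\mathrm i(\beta+m/2)$. The next theorem, proved in Section 6.4, assumes no relation between $\beta$ and $m$.

**Theorem 4.1.** For every $\delta\in(0,1)$, there is $C_\delta>0$ such that the following hold for all $m\ge1$ and $\beta\ge0$, with $N_*$ given by (1.3).

(i) For every $\varepsilon\in(0,1)$, there is a formula (1.1) with nodes on a parabola and

$$
N\le(1+\delta)N_*+C_\delta\log(2/\varepsilon)
$$

whose error is at most $\varepsilon M(A)$, in every norm, for every $A\in\mathbb C^{m\times m}$ with eigenvalues in $S_\beta$.

(ii) If $N\le(1-\delta)N_*$, then $E_{N,m}(S_\beta)\ge1-C_\delta/\sqrt{\beta+m}$.

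Applying (i) with $\delta/2$, we see that $E_{N,m}(S_\beta)$ is exponentially small in $\beta+m$ when $N\ge(1+\delta)N_*$. For each fixed tolerance in $(0,1)$, the least sufficient degree is therefore $(1+o(1))N_*$.

## 5 Examples

### 5.1 Sectors

Let $\Sigma=\{z\ne0\mid|\arg(-z)|\le\theta\}$ with $0\le\theta<\pi/2$, so that $m\Sigma=\Sigma$. For $y\neq0$, the supremum defining $\tau(\mathrm iy)$ is attained on the nearer edge at $|\lambda|=|y|$. It equals $(1+\sin\theta)/(|y|\cos\theta)$. Hence the threshold is

$$
m\,\nu(\Sigma)=\frac{1+\sin\theta}{\cos\theta}\cdot\frac{m\log2}\pi .
$$

### 5.2 A single matrix

For $\Sigma=\{-2/3\}$, Formula (3.2) and the substitution $s=3\sin^2u$ give

$$
\nu(\Sigma)=\frac2{3\pi}\int_1^2\sqrt{\frac3s-1}\,\mathrm ds=\frac2\pi\arcsin\frac13=0.2163\ldots.
$$

By Theorem 3.3, the triangular Toeplitz matrix $A=\frac{2m}3X_m$ requires degree about $0.2163\,m$, even if $r$ is chosen with full knowledge of $A$. One formula with about $0.2206\,m$ nodes serves all dissipative matrices with negative eigenvalues. Thus, in the worst case over this class, adapting $r$ to the matrix asymptotically saves less than two percent.

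### 5.3 A test region of Suzuki and Tanaka

The experiments in [14, Section 5] use $m=100$, eigenvalues in $[-100,-5]+\mathrm i[-100,100]$, and $\alpha=106.6234$. The dissipative matrix $100\,\mathrm iI+100X_{100}$ has its eigenvalue in this region. Here $a=6.6234$ and $\Psi>240.8$. By Theorem 2.2(ii), the integral in the definition of $\Lambda_{m,\beta}(\alpha)$ exceeds $10^{98}$ for this matrix. With $\alpha=300$, Theorem 2.2(i) bounds the same integral by $2/\pi$ on all of $\mathcal A_{100}(S_{100})$.

## 6 Proofs

### 6.1 Proof of Theorem 2.2

Let $\zeta=-x\pm\mathrm i\alpha$ and $\lambda\in S_\beta$. Put $p=|\operatorname{Re}\lambda|$ and $q=|\operatorname{Im}(\zeta-\lambda)|\ge a$. The quantity in (2.2) equals

$$
\frac{(x+p)^2+q^2}{(x-p)^2+q^2}.
$$

Its maximum over $p>0$ is attained at $p=\sqrt{x^2+q^2}$ and equals $\exp(2\operatorname{arsinh}(x/q))$. Hence Lemma 2.1 gives

$$
\Lambda_{m,\beta}(\alpha)\le\frac{2m}{\pi a}\int_0^\infty\exp\Big(-x+(m-1)\operatorname{arsinh}\frac xa\Big)\mathrm dx .
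$$

Assertion (i) follows from $\operatorname{arsinh}t\le t$.

Now let $1\le a\le m$. The function $-x+m\operatorname{arsinh}(x/a)$ attains its maximum $\Psi$ at $x_0=\sqrt{m^2-a^2}$, and its derivative is at most $-1/2$ for $x\ge2m$. The last integral is therefore at most $(2m+2)\mathrm e^\Psi$, which gives the upper bound in (ii).

For the lower bound, let $A=\mathrm i\beta I+mX_m$, $\zeta=-x+\mathrm i\alpha$, and $w=-x+\mathrm ia$. Then

$$
(\zeta I-A)^{-1}=(I-J)\big((w+m)I-(w-m)J\big)^{-1}.
$$

The coefficient of $J^{m-1}$ is the corner entry of this matrix. Its modulus is

$$
\frac{2m\,\gamma(x)^m}{|w-m|^2},\qquad\gamma(x):=\left|\frac{w-m}{w+m}\right|.
$$

We have $\mathrm e^{-x_0}\gamma(x_0)^m=\mathrm e^\Psi$ and $|(\log\gamma)'|\le1/a\le1$. On $[x_0,x_0+1/m]$, it follows that $\mathrm e^{-x}\gamma(x)^m\ge\mathrm e^{\Psi-2}$, and we also have $|w-m|\le3m$. Integration over this interval gives the lower bound $\mathrm e^{\Psi-2}/(9\pi m^2)$. Since $9\pi\mathrm e^2<210$, the proof is complete. ∎

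### 6.2 Proof of Theorem 3.2

We begin with the behaviour of $\tau$. Let $d(\zeta):=\operatorname{dist}(\zeta,\Sigma)$.

**Lemma 6.1.** The function $\tau$ is finite and locally Lipschitz outside $\overline\Sigma$. If (A1) holds and $R\ge4K$ is sufficiently large, then $d\ge1/2$ and $\tau\le1/2$ on

$$
V:=\big\{\zeta\ \big|\ |\operatorname{Im}\zeta|\ge\max\{R,\,2K(1+|\operatorname{Re}\zeta|)\}\big\}.
$$

*Proof.* From $|\operatorname{Re}\lambda|\le|\zeta|+|\zeta-\lambda|$ we get $\tau(\zeta)\le2(|\zeta|+d(\zeta))/d(\zeta)^2$. The triangle inequality gives

$$
\tau(\zeta')\le\tau(\zeta)\big(1-|\zeta-\zeta'|/d(\zeta)\big)^{-2}\qquad\text{for }|\zeta-\zeta'|<d(\zeta).
$$

These two inequalities prove the first assertion.

The function $|\operatorname{Im}z|-K(1+|\operatorname{Re}z|)$ is $2K$-Lipschitz. It is non-positive on $\Sigma$ and at least $|z|/4$ on $V$. Hence $d(\zeta)\ge|\zeta|/(8K)$ and $\tau(\zeta)\le144K^2/|\zeta|$ on $V$. ∎

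We fix such an $R$. Then $\sigma_*$ vanishes outside $(-R,R)$, so $\nu(\Sigma)<\infty$.

The function $\sigma_*$ is upper semicontinuous, and thus a decreasing limit of continuous functions. Monotone convergence, (A2), and the Weierstrass theorem give a polynomial $T$ satisfying (P1). The two subsets of $[-R,R]$ named in (P2) are compact. They are disjoint because $T>\sigma_*$ and $\tau_*(\pm R)\le1/2$. The Weierstrass theorem therefore gives $g$ as well.

Next we choose the region in which the midpoint rule will be analysed. For $u\in[0,U]$ and $v\in\mathbb R$, write $y=y(u)$ and put

$$
s=s(u,v):=g(y)-\frac v{T(y)},\qquad \mathcal O:=\{(u,v)\mid s>0\ \text{ or }\ y\notin Z\}.
$$

The set $\mathcal O$ is open in $[0,U]\times\mathbb R$. On it we define the continuous functions

$$
G(u,v):=\begin{cases}s&(s>0),\\ s+|s|\,\tau(\mathrm iy)&(s\le0),\end{cases}\qquad Q(u,v):=G(u,v)-|v| .
$$

**Lemma 6.2.** There are smooth functions $v_1<0<v_2$ on $[0,U]$ such that the set

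$$
D:=\{(u,v)\mid0\le u\le U,\ v_1(u)\le v\le v_2(u)\}
$$

is contained in $\mathcal O$, and $Q<0$ on the boundary $\partial D$ of $D$ in $\mathbb R^2$.

*Proof.* For fixed $u$, the section of $\mathcal O$ is an interval, on which $G$ is convex in $v$. Hence the sets $\{v<0\mid Q<0\}$ and $\{v>0\mid Q<0\}$ are intervals. We show that neither is empty.

For the first set, there are two cases.

- If $T(y)>1$, then $Q=g(y)-|v|(1-1/T(y))<0$ for large negative $v$.
- If $T(y)\le1$, then $g(y)<0$ and $y\notin Z$ by (P2). At $v=T(y)g(y)<0$, we have $s=0$ and $Q=-|v|<0$.

For the second set, there are again two cases.

- If $T(y)>\tau_*(y)-1$, then $y\notin Z$. For large positive $v$, we have $Q=(\tau(\mathrm iy)-1)(v/T(y)-g(y))-v<0$.
- Otherwise $g(y)>0$ by (P2). For $v$ slightly less than $T(y)g(y)$, the number $s$ is small and positive, and $Q=s-v<0$.

A value of $v$ that works at one $u$ also works at nearby $u$. Because the sets are intervals, a partition of unity gives smooth $v_1<0<v_2$ on whose graphs $Q<0$. It follows that $D\subset\mathcal O$.

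Finally, at $u=0$ and $u=U$ we have $Q(u,0)\le g(\pm R)/2<0$. Convexity on $v\le0$ and on $v\ge0$ shows that $Q<0$ on the two vertical sides. ∎

*Proof of Theorem 3.2.* Put $X=A/m$, $M=M(A)=M(X)$, and $\Phi(\zeta):=\mathrm e^{m\zeta}(\zeta I-X)^{-1}$. Write $\xi=\operatorname{Re}\zeta$. The Laplace integral for the resolvent gives

$$
\|\Phi(\zeta)\|\le M\mathrm e^{m\xi}/\xi\qquad(\xi>0). \tag{6.1}
$$

By (2.2), we have $\rho(\zeta)\le\exp(\xi_-\tau(\zeta))$. Thus Lemma 2.1 gives

$$
\|\Phi(\zeta)\|\le\frac{2m^2M}{d(\zeta)}\exp\big(m(\xi+\xi_-\tau(\zeta))\big)\qquad(\zeta\notin\overline\Sigma). \tag{6.2}
$$

*The integral.* We extend the arc $\psi([0,U])$ by the rays $\psi(U)+t(-1+2K\mathrm i)$ and $\psi(0)+t(-1-2K\mathrm i)$, $t\ge0$. If $\eta|g(\pm R)|\le1$, these rays lie in $V$, and so do all points of $\mathbb H$ horizontally to their right. Since $g>0$ on $Z$, the compact set $\{\mathrm iy\mid|y|\le R,\ g(y)\le0\}$ does not meet $\overline\Sigma$. For small $\eta$, the set $\Sigma$ therefore lies strictly to the left of the whole contour.

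On the rays, (6.2) and Lemma 6.1 give $\|\Phi\|\le4m^2M\mathrm e^{m\xi/2}$. Since $g(\pm R)<0$, Cauchy's formula yields

$$
\Big\|\exp(A)-\frac1{2\pi\mathrm i}\int_0^UF(u)\,\mathrm du\Big\|\le Cm^2M\mathrm e^{-c\eta m},\qquad F:=(\Phi\circ\psi)\,\psi'. \tag{6.3}
$$

Note that $r_m(A)=\frac h{2\pi\mathrm i}\sum_kF(u_k)$.

*The integrand.* The function $y(u)$ is holomorphic near $[0,U]$, with $y'=1/T(y)$. For $(u,v)\in D$ and $w=u+\mathrm i\eta v$, Taylor's formula gives, uniformly as $\eta\to0$,

$$
\psi(w)=\mathrm iy(u)+\eta\,s(u,v)+O(\eta^2).
$$

By Lemma 6.2, $D$ is a union of two compact sets, with $s>0$ on the first and $y(u)\notin Z$ on the second. On the first, $\operatorname{Re}\psi(w)$ is at least a positive multiple of $\eta$, and we use (6.1). On the second, $\psi(w)$ stays at a fixed positive distance from $\overline\Sigma$, and we use (6.2) with the Lipschitz property of $\tau$.

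It follows that, for small $\eta$, the function $F$ is holomorphic near $D_\eta:=\{u+\mathrm i\eta v\mid(u,v)\in D\}$, and

$$
\|F(u+\mathrm i\eta v)\|\le C_\eta m^2M\exp\big(m\eta\,(G(u,v)+C_0\eta)\big). \tag{6.4}
$$

Here $C_0$ is independent of $\eta$, and both constants are independent of $m$ and $A$.

*The quadrature error.* Let $\omega:=2\pi/h\ge m$. Let $\Gamma_+$ and $\Gamma_-$ be the upper and lower parts of $\partial D_\eta$, both directed from $0$ to $U$. The residue theorem gives the classical identity (cf. [18])

$$
\int_0^UF(u)\,\mathrm du-h\sum_{k=1}^NF(u_k)=\int_{\Gamma_+}\frac{F(w)\,\mathrm dw}{1+\mathrm e^{-\mathrm i\omega w}}+\int_{\Gamma_-}\frac{F(w)\,\mathrm dw}{1+\mathrm e^{\mathrm i\omega w}} .
$$

On the vertical sides, the denominators equal $1+\mathrm e^{\omega\eta|v|}$. On the graphs of $v_1$ and $v_2$, their moduli are at least $\mathrm e^{\omega\eta|v|}-1$, and $|v|$ is bounded away from zero. In both cases their reciprocals are bounded by $C_\eta\mathrm e^{-m\eta|v|}$. By (6.4), the right-hand side has norm at most

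$$
C_\eta'\,m^2M\exp\Big(m\eta\big(\max_{\partial D}Q+C_0\eta\big)\Big).
$$

The exponent is negative for small $\eta$, by Lemma 6.2. We combine this with (6.3) and absorb $m^2$ into the exponential to obtain the conclusion. ∎

### 6.3 Proof of Theorem 3.3

We use two classical ideas. A Hankel form with a rational symbol has finite rank [1], and the dimension of a space of functions can be counted by time–frequency area [10]. The link with matrices is the following theorem, transferred from the disc by a Cayley transform.

**Theorem 6.3** (Sarason [12]; see also [15, Section II]). Let $\lambda_1,\dots,\lambda_m\in\mathbb H$, with repetitions allowed. There is a dissipative $m\times m$ matrix $X$ with these eigenvalues and the following property. For every $F$ holomorphic near these points, there is a rational function $\tilde F$ that interpolates $F$ at them, with multiplicities, and satisfies $|\tilde F|\le\|F(X)\|_2$ on $\overline{\mathbb H}$. If all the points equal $-p$, one can take $X=pX_m$.

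Let $k:=\lfloor m/2\rfloor$. For $\lambda\in\Sigma$, let $\mathcal K_\lambda$ be the span of $(z-\lambda)^{-1},\dots,(z-\lambda)^{-k}$. We regard it as a subspace of $L^2=L^2(\mathbb R,\mathrm dy/2\pi)$ by putting $z=\mathrm iy$. In this subsection, $\|\cdot\|$ is the norm of $L^2$.

**Lemma 6.4.** Let $F$ be holomorphic near $\lambda,\mu\in\Sigma$, and let $\|F(X)\|_2\le\varepsilon$ for the matrix $X$ that Theorem 6.3 assigns to $k$ copies of $\lambda$ and $m-k$ copies of $\mu$. For $f\in\mathcal K_\lambda$ and $\tilde f\in\mathcal K_\mu$, we have

$$
\Big|\sum_{z\in\{\lambda,\mu\}}\operatorname{Res}_z(Ff\tilde f)\Big|\le\frac\varepsilon{2\pi}\int_{-\infty}^\infty|f(\mathrm iy)\tilde f(\mathrm iy)|\,\mathrm dy .
$$

*Proof.* Replacing $F$ by $\tilde F$ does not change the residues. Since $f\tilde f=O(z^{-2})$ at infinity, their sum is $\frac1{2\pi}\int(\tilde Ff\tilde f)(\mathrm iy)\,\mathrm dy$. ∎

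The next lemma gives many functions close to $\mathcal K_\lambda$. We put $P_\lambda(y):=2|\operatorname{Re}\lambda|/|\mathrm iy-\lambda|^2$.

**Lemma 6.5.** Let $Y$ be a compact interval, let $0<\theta<1$, and suppose that $P_\lambda>1+\theta$ on $Y$. Then

$$
\operatorname{dist}\big(\mathbf 1_Y\mathrm e^{-\mathrm it_0y},\mathcal K_\lambda\big)^2=O(1/m)
$$

as $m\to\infty$, uniformly for $|t_0-m/2|\le\theta m/2$.

*Proof.* Write $\check\varphi(t):=\frac1{2\pi}\int\varphi(y)\mathrm e^{\mathrm ity}\,\mathrm dy$. Let $H^2$ be the space of $\varphi\in L^2$ with $\check\varphi=0$ on $(-\infty,0)$, that is, the Hardy space of the right half-plane. Then $\mathcal K_\lambda=H^2\ominus\Theta H^2$, where $\Theta(z)=\big((z+\bar\lambda)/(z-\lambda)\big)^k$. Hence

$$
\operatorname{dist}(\varphi,\mathcal K_\lambda)^2=\int_{-\infty}^0|\check\varphi(t)|^2\,\mathrm dt+\int_0^\infty\big|(\overline\Theta\varphi)^\vee(t)\big|^2\,\mathrm dt .
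$$

Take $\varphi=\mathbf 1_Y\mathrm e^{-\mathrm it_0y}$. We have $|\check\varphi(t)|\le1/(\pi|t-t_0|)$ and $t_0\ge(1-\theta)m/2$, so the first integral is $O(1/m)$.

The argument of $\overline{\Theta(\mathrm iy)}$ has derivative $kP_\lambda(y)$. Thus $(\overline\Theta\varphi)^\vee(t)$ is an oscillatory integral over $Y$ whose phase has derivative $t-t_0+kP_\lambda(y)$. For large $m$, this is at least $t+cm$ with a fixed $c>0$, because $t_0\le(1+\theta)m/2$. The second derivative of the phase is $O(m)$. One integration by parts bounds the oscillatory integral by $C/(t+cm)$. Hence the second integral is also $O(1/m)$. ∎

*Proof of Theorem 3.3.* We may assume that $\nu:=\nu(\Sigma)\ge\delta$ and that $m$ is large.

*Test functions.* The function $\tau(\mathrm iy)$ is the supremum of $P_\lambda(y)$ over a countable dense subset of $\Sigma$. By monotone convergence, a finite subset gives an integral (3.2) arbitrarily close to $\nu$. Its integrand is continuous and compactly supported. Taking lower Riemann sums, we find disjoint compact intervals $Y_1,\dots,Y_L$, numbers $\theta_j\in(0,1)$, and points $\lambda_j\in\Sigma$ such that

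$$
P_{\lambda_j}>1+\theta_j\ \text{ on }Y_j,\qquad\frac1{2\pi}\sum_{j=1}^L\theta_j|Y_j|\ge\nu-\frac\delta2 .
$$

These data do not depend on $m$. Let $W$ be the span of the orthonormal functions

$$
e_{j,n}(y):=\sqrt{\frac{2\pi}{|Y_j|}}\ \mathbf 1_{Y_j}(y)\exp\Big(-\mathrm i\Big(\frac m2+\frac{2\pi n}{|Y_j|}\Big)y\Big),\qquad n\in\mathbb Z,\quad|n|\le\frac{m\theta_j|Y_j|}{4\pi}.
$$

Then $(\nu-\delta/2)m-L\le\dim W=O(m)$. The antilinear isometry $\varphi\mapsto\varphi^*:=\mathrm e^{-\mathrm imy}\overline\varphi$ maps $e_{j,n}$ to $e_{j,-n}$.

For $\varphi\in W$, put $\varphi_j:=\mathbf 1_{Y_j}\varphi$. Let $f_j$ and $\tilde f_j$ be the orthogonal projections of $\varphi_j$ and $\varphi_j^*$ onto $\mathcal K_{\lambda_j}$, and put $f:=\sum_jf_j$ and $\tilde f:=\sum_j\tilde f_j$. The expression

$$
\Delta(\varphi):=\sum_{j=1}^L\big(\|\varphi_j-f_j\|^2+\|\varphi_j^*-\tilde f_j\|^2\big)
$$

is a non-negative Hermitian form on $W$. By Lemma 6.5, $\Delta(e_{j,n})=O(1/m)$ uniformly, so its trace is $O(1)$.

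*Elimination of $r$.* Let $r$ be a rational function allowed in (1.2), and put $\tilde r(z):=r(mz)$. This function has at most $N$ poles on the Riemann sphere, counted with multiplicity, and none lies in $\Sigma$. We require $f$ to vanish at each finite pole to the order of that pole. If $\infty$ is a pole of order $\ell$, we also require $f=O(z^{-1-\ell})$.

These are at most $N$ linear conditions on $\varphi$. They define a subspace of $W$ of dimension at least $\delta m/2-L$. Since the trace of $\Delta$ is bounded, this subspace contains a function $\varphi$ with

$$
\|\varphi\|=1,\qquad\Delta(\varphi)=O(1/m), \tag{6.5}
$$

where the constant is independent of $r$. For this $\varphi$, the rational function $\tilde rf\tilde f$ is $O(z^{-2})$ and has poles only in $\{\lambda_1,\dots,\lambda_L\}$. Its residues therefore sum to zero.

*Comparison.* Put $F(z):=\mathrm e^{mz}-\tilde r(z)$, and let $H$ be the sum of the residues of $Ff\tilde f$ over the set $\{\lambda_1,\dots,\lambda_L\}$. Only the exponential contributes to $H$. By (6.5) and the identity $\mathrm e^{\mathrm imy}\varphi\varphi^*=|\varphi|^2$, we get

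$$
H=\frac1{2\pi}\int_{-\infty}^\infty\mathrm e^{\mathrm imy}f(\mathrm iy)\tilde f(\mathrm iy)\,\mathrm dy=1+O(m^{-1/2}).
$$

On the other hand, let $\varepsilon$ be the supremum in (1.2) for $r$ and $S=m\Sigma$. Then $\|F(X)\|_2\le\varepsilon$ for all $X\in\mathcal A_m(\Sigma)$. Applying Lemma 6.4 to each pair $(f_i,\tilde f_j)$, we obtain

$$
|H|\le\varepsilon\,\Big\|\sum_i|f_i|\Big\|\,\Big\|\sum_j|\tilde f_j|\Big\|\le\varepsilon\big(1+O(m^{-1/2})\big).
$$

The last inequality follows from (6.5), because the $\varphi_j$ have disjoint supports. Hence $\varepsilon\ge1-O(m^{-1/2})$.

If $\Sigma=\{-p\}$, the only matrix used in Lemma 6.4 is $pX_m$. This proves the last assertion. ∎

### 6.4 Proof of Theorem 4.1

Fix an integer $L\ge15/\delta$. We apply Theorems 3.2 and 3.3, with $1/L$ in place of $\delta$ and with $g$ given by (4.2), to the finitely many sets $S_b$ with

$$
b\in\mathcal B:=\{j/L\mid j=0,1,\dots,L^2\}.
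$$

Let $c>0$ and $C\ge1$ be constants valid for all of them. Note that $N_*\ge(\beta+m)/5$.

(i) Put $m':=m+\lceil\beta/L\rceil+\lceil c^{-1}\log(C/\varepsilon)\rceil$. Since $\beta\le Lm'$, there is $b\in\mathcal B$ with $\beta\le bm'\le\beta+m'/L$. Then $S_\beta\subset m'S_b$, and the formula $r_{m'}$ for $S_b$ has error at most $CM(A)\mathrm e^{-cm'}\le\varepsilon M(A)$. By (4.1), its number of nodes is at most

$$
\frac{\beta+m'\log2}\pi+\frac{2m'}L+1\le N_*+\frac{3(\beta+m)}L+C_\delta\log\frac2\varepsilon\le(1+\delta)N_*+C_\delta\log\frac2\varepsilon .
$$

(ii) Suppose first that $\beta\le Lm$. Choose $b\in\mathcal B$ with $\beta-m/L\le bm\le\beta$. Then $mS_b\subset S_\beta$, and

$$
(\nu(S_b)-1/L)\,m\ge N_*-2m/L\ge(1-\delta)N_*\ge N .
$$

Theorem 3.3 gives the assertion, since $\beta+m\le(L+1)m$.

Now suppose that $\beta>Lm$. Then $N\le(1-\delta/2)\beta/\pi$. We may assume that $\beta\ge\pi/\delta$, since otherwise $\beta+m$ is bounded and we can enlarge $C_\delta$. Thus $N\le\beta/\pi-1/2$.

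We show that $E_{N,m}(S_\beta)=1$ by a standard count of sign changes (cf. [9]). If some $r=p/q$, in lowest terms, had error less than $1$, then the scalar matrices would give $\sup_{S_\beta}|\mathrm e^z-r(z)|<1$. By continuity, $\operatorname{Re}(\mathrm e^{-\mathrm iy}r(\mathrm iy))>0$ for $|y|\le\beta$. Hence the real polynomial

$$
y\mapsto\operatorname{Re}\big(\mathrm e^{\mathrm i\beta}p(\mathrm iy)\overline{q(\mathrm iy)}\big)
$$

would alternate in sign at the points $-\beta+j\pi$, $0\le j\le\lfloor2\beta/\pi\rfloor$. Its degree is at most $2N$, so $2N>2\beta/\pi-1$. This is a contradiction. ∎

## 7 Concluding remarks

For dissipative matrices with eigenvalues in a half-strip, we found that the dimension raises the critical height of the rectangular contour from $\beta$ to $\beta+m$. It raises the number of resolvents, to leading order, from $\beta/\pi$ to $(\beta+m\log2)/\pi$. The second threshold is attained by an ordinary midpoint rule and cannot be improved by any rational function. The density (3.1) gives the corresponding threshold for every admissible region.

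These are worst-case statements in exact arithmetic, and we have not tested Formula (3.3) numerically. The lower bounds concern the matrix $r(A)$, and not methods adapted to a single vector. We have also not estimated how the constants depend on $\delta$. Finding the width of the transition, and the exact exponential rate above it, would indicate how to choose $T$ and $\eta$ in practice.

## Appendix A: Proof of Lemma 2.1

The bound increases with $m$, so we may assume that $A$ has order $m$. Let $\lambda_1,\dots,\lambda_m$ be its eigenvalues, let $p_j=|\operatorname{Re}\lambda_j|$, and put

$$
b_j(z):=\frac{z-\lambda_j}{z+\bar\lambda_j}=1+\frac{2p_j}{z+\bar\lambda_j},\qquad B_j:=b_1\cdots b_j,\qquad B_0:=1 .
$$

A direct calculation gives

$$
\frac1{\zeta-z}=\frac{1-b_j(z)}{\zeta-\lambda_j}+\frac{b_j(z)}{b_j(\zeta)}\cdot\frac1{\zeta-z}.
$$

We apply this for $j=1,\dots,m$ in turn. Since $B_m(A)=0$ by the Cayley–Hamilton theorem, we get

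$$
(\zeta I-A)^{-1}=\sum_{j=1}^m\frac{B_{j-1}(A)-B_j(A)}{(\zeta-\lambda_j)B_{j-1}(\zeta)}. \tag{A.1}
$$

The scalar coefficients have modulus at most $\rho(\zeta)^{m-1}/\operatorname{dist}(\zeta,S)$.

If $A$ is dissipative, then for every vector $v$,

$$
\|(A+\bar\lambda_jI)v\|_2^2-\|(A-\lambda_jI)v\|_2^2=-4p_j\operatorname{Re}(v^*Av)\ge0 .
$$

Hence $\|B_j(A)\|_2\le1$, and (A.1) gives the factor $2m$.

For a general norm, write $B_j(z)=1+\int_0^\infty k_j(t)\mathrm e^{tz}\,\mathrm dt$. We claim that $\|k_j\|_{L^1}\le2j$, which is a special case of a known bound in systems theory [6]. By telescoping,

$$
\int_0^\infty\!\!\int_0^\infty k_j(s+t)\mathrm e^{sz+tw}\,\mathrm ds\,\mathrm dt=\frac{B_j(z)-B_j(w)}{z-w}
=-\sum_{l=1}^j\frac{\sqrt{2p_l}\,B_{l-1}(z)}{z+\bar\lambda_l}\cdot\frac{\sqrt{2p_l}\,\prod_{l<i\le j}b_i(w)}{w+\bar\lambda_l}.
$$

Each of the two factors in a summand has norm $1$ in the Hardy space of $\mathbb H$. By the Plancherel theorem, $k_j(s+t)=\sum_{l\le j}\phi_l(s)\chi_l(t)$ with continuous unit vectors $\phi_l,\chi_l\in L^2(0,\infty)$. The Cauchy–Schwarz inequality gives $\|k_j\|_{L^1}=2\int_0^\infty|k_j(2t)|\,\mathrm dt\le2j$.

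Consequently $\|B_{j-1}(A)-B_j(A)\|\le(4j-2)M(A)$. Summation over $j$ in (A.1) proves (2.1). ∎
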